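# Off-policy Q-learning with Polynomial Bases Converges for Analytic Continuous-time Systems

Claude

*Autonomous unpublished manuscript*

**Abstract**—In this paper, convergence is proved for the finite-dimensional implementations of the policy iteration based Q-learning (PIQL) and value iteration based Q-learning (VIQL) algorithms of Luo, Liu and Huang. These algorithms fit a polynomial Q-function to a fixed batch of off-policy data, and so have every ingredient of the classical divergence examples. It is shown that for analytic systems the divergence disappears at high degree. With least-squares weights that depend only on the sample locations, the evaluation of every analytic stabilizing policy is stable for all large degrees $N$ and all sufficiently dense data sets. If the optimal Q-function and the exact iterates are analytic and have unique nondegenerate interior minimizers, both algorithms converge to one limit. That limit gives an exponentially stabilizing controller with relative excess cost at most $e^{-cN}$. No discount, regularization, importance ratio or Bellman completeness is needed. A scalar example shows that the stability theorem is false for infinitely differentiable systems.

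**Index Terms**—Q-learning; model-free optimal control; off-policy reinforcement learning; the method of weighted residuals; polynomial approximation.

## I. Introduction

Q-learning (QL) [1] can use data that were not generated by the policy being learned. With function approximation, this freedom may cause divergence, even for linear approximators [2]–[4]. The combination of off-policy data, bootstrapping and approximation is known as the deadly triad [5].

There are three standard ways around it. The first restricts the fitting operator to be nonexpansive in the maximum norm [6]. This gives low-order accuracy [7], and the resulting feedback gain at an equilibrium need not tend to the optimal one [8]. The second weights the data by the occupancy of the target policy [4], [9], which is a singular measure for a deterministic feedback. The third assumes that the approximation space is nearly invariant under the Bellman operator, together with a coverage condition [10]; see [11] for recent work on continuous actions. High-order rates were obtained in [12] with a filtered trigonometric fit, but for a finite horizon and with constants exponential in the horizon.

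In optimal control, plain projection on polynomials has long been a method of choice [13], [14]. Luo, Liu and Huang [15] introduced PIQL and VIQL for undiscounted nonlinear continuous-time problems and implemented them by the method of weighted residuals (MWR). Their implementation of PIQL is related to least-squares policy iteration [16]. The convergence theory in [15] concerns the exact iterations, and the projected ones are supported by simulation. Analyses of inexact undiscounted iterations [17], [18] assume a bound on the error of every step, which is the property in question here. A recent guarantee for Galerkin policy iteration [19] treats discounted, uniformly elliptic diffusions.

The closest mathematical results concern polynomial discretizations of transfer operators [20], [21]. They rely on a one-step contraction, for instance of a complex ellipse into itself. Stability of a closed loop does not provide this, because of transient growth and large feedback gains. A single step can then raise the frequency of an error beyond the highest degree in the basis, and truncation spreads that error over the whole domain.

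In this paper, we show that this mechanism cannot sustain itself in an analytic system. Truncation acts like a jump of the state with an oscillating weight. Using analytic continuation and the evenness of Chebyshev polynomials in the angle variable, we prove that paths with more long jumps than the dimension of the state-input space cancel (Lemma 3). Along the remaining paths, closed-loop stability lowers the frequency until truncation has no effect. This gives stability of off-policy evaluation (Theorem 1), and from it the convergence of both algorithms (Theorems 4 and 5). No genericity assumption is made.

Section II states the problem. PIQL and VIQL are analyzed in Sections III and IV. Section V gives the smooth counterexample, and Section VI concludes.

*Notation*: $|\cdot|$ is the Euclidean norm, $\|\cdot\|$ is the maximum norm of a function or an induced operator norm, and $\operatorname{osc}g=\max g-\min g$. A function is analytic on a compact set if it is real analytic near that set. $\mathbb T^q=(\mathbb R/2\pi\mathbb Z)^q$, and the strip of width $b$ is $\{|\operatorname{Im}\varphi|\le b\}$. The degree $N$ is always large, and $\ell=\log N$. Positive constants $c,C$ may change from line to line. They do not depend on $N$, the data or the iteration index.

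## II. Problem Description

Consider the unknown system and the undiscounted cost
$$\dot x=f(x,u),\qquad \int_0^\infty\big(S(x(t))+W(u(t))\big)\,dt, \tag{1}$$
where $f(0,0)=0$. Let $\mathcal X=[-1,1]^n$, $\mathcal U=[-1,1]^m$, $\mathcal Z=\mathcal X\times\mathcal U$ and $d=n+m$. The input is held constant on intervals of a fixed length $\Delta t$. For $z=(x,\mu)\in\mathcal Z$, let $F(z)$ be the state reached from $x$ after one interval with input $\mu$, and let $R(z)$ be the cost of that interval. The following is assumed until Section V.

**Assumption 1.** The functions $f,S,W$ are analytic. $S$ and $W$ are positive definite and have positive definite Hessians at zero. $F$ is defined on $\mathcal Z$, and $F(\mathcal Z)\subset\operatorname{int}\mathcal X$.

Thus $F$ and $R$ are analytic, $F(0)=0$, and $c|z|^2\le R(z)\le C|z|^2$. Let $V^*$ be the optimal cost over held inputs. The optimal Q-function $Q^*=R+V^*\circ F$ satisfies $TQ^*=Q^*$, where
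$$(TQ)(z)=R(z)+\min_{\mu\in\mathcal U}Q(F(z),\mu).$$
For a policy $u$, put $G_u(z)=(F(z),u(F(z)))$ and $Q_u=\sum_{j\ge0}R\circ G_u^j$.

**Definition 1.** (Admissible policy) A policy $u:\mathcal X\to\operatorname{int}\mathcal U$ is admissible if it is analytic and $|G_u^j(z)|\le C\rho^j|z|$ on $\mathcal Z$ for some $\rho<1$. A family is uniformly admissible if its members share $C$ and $\rho$, are uniformly bounded and holomorphic on one complex neighborhood of $\mathcal X$, and map $\mathcal X$ into one compact subset of $\operatorname{int}\mathcal U$. □

**Definition 2.** (Regular Q-function) An analytic function $Q$ on $\mathcal Z$ is regular if, for every $x\in\mathcal X$, the function $Q(x,\cdot)$ has a unique minimizer $u_Q(x)$, this minimizer lies in $\operatorname{int}\mathcal U$, and $\nabla_\mu^2Q>0$ there. □

The greedy policy $u_Q$ of a regular $Q$ is analytic by the implicit function theorem. The aim is to learn $u^*=u_{Q^*}$ from one batch of samples $(z_k,F(z_k),R(z_k))$, $k=1,\dots,M$.

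**Remark 1.** The condition $F(z)\in\mathcal X$ is also part of the data model of [15]. The proofs use only the stated properties of $(F,R)$. They therefore apply after an analytic change of coordinates or a preliminary feedback, which is how an open-loop unstable plant can meet Assumption 1. Optimality always refers to held inputs. □

## III. Policy Iteration Based Q-learning

### A. The Method of Weighted Residuals

Let $\mathcal P_N$ be the space of polynomials of degree at most $N$ in each variable. Let $\psi_1,\dots,\psi_L$ be any basis of $\mathcal P_N^0=\{p\in\mathcal P_N:p(0)=0\}$. For a function $g$ on $\mathcal Z$, write $\tilde g(\varphi)=g(\cos\varphi)$, with the cosine taken componentwise.

Write $z_k=\cos\varphi_k$ with $\varphi_k\in[0,\pi]^d$. Fix $\varepsilon>0$. The only condition on the data is
$$h\triangleq\max_{\varphi\in[0,\pi]^d}\min_k|\varphi-\varphi_k|\le N^{-1-\varepsilon}. \tag{2}$$
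Every sufficiently dense sample satisfies (2), whatever policy produced it. Let $a_k$ be the fraction of $[0,\pi]^d$ occupied by the Voronoi cell of $\varphi_k$, as in nonuniform sampling theory [22]. A Chebyshev grid satisfies (2) with $M=O(N^{(1+\varepsilon)d})$ and equal $a_k$.

Define the vector $\mathbf R=(R(z_k))$ and the $M\times L$ matrices
$$\mathbf Z_{kj}=\psi_j(z_k),\qquad (\mathbf Z_u)_{kj}=\psi_j(G_u(z_k)),\qquad \mathbf W_{kj}=a_k\Big(\psi_j(z_k)-\sum_la_l\psi_j(z_l)\Big).$$
With this choice of weights, the PIQL implementation of [15] reads as follows.

---
**Algorithm 1.** Implementation of PIQL

- *Step 1:* Take an admissible policy $\hat u^{(0)}$, and set $i=0$.
- *Step 2:* (**Policy evaluation**) Set $\hat Q^{(i)}=\sum_j\theta_j^{(i)}\psi_j$, where
$$\theta^{(i)}=[\mathbf W^T(\mathbf Z-\mathbf Z_{\hat u^{(i)}})]^{-1}\mathbf W^T\mathbf R.$$
- *Step 3:* (**Policy improvement**) Choose $\hat u^{(i+1)}(x)\in\arg\min_{\mu\in\mathcal U}\hat Q^{(i)}(x,\mu)$.
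- *Step 4:* Increase $i$ by one and return to Step 2. □

---

Let $\Pi g$ minimize $\sum_ka_k(p(z_k)-g(z_k))^2$ over $p\in\mathcal P_N$, and let $\Pi_0g=\Pi g-(\Pi g)(0)$. A residual is annihilated by $\mathbf W^T$ exactly when its least-squares fit is constant. Hence Step 2 solves
$$Q=\Pi_0(R+Q\circ G_{\hat u}),\qquad Q\in\mathcal P_N^0, \tag{3}$$
with $\hat u=\hat u^{(i)}$.

As $h\to0$, $\Pi$ becomes the truncation $\Pi_\infty$ of the Chebyshev series:
$$\widetilde{\Pi_\infty g}(\varphi)=\int_{[-\pi,\pi]^d}\prod_jD(t_j)\,\tilde g(\varphi+t)\,dt,\qquad D(t)=\frac{\sin((N+\frac12)t)}{2\pi\sin(t/2)}. \tag{4}$$
We use the classical Bernstein and Markov inequalities for $p\in\mathcal P_N$:
$$\|\nabla\tilde p\|\le CN\|p\|,\qquad|\tilde p(\varphi)|\le e^{dN|\operatorname{Im}\varphi|}\|p\|,\qquad\|p\|_{C^j}\le CN^{2j}\|p\|\quad(j\le3). \tag{5}$$
If $\tilde g$ is holomorphic and bounded by $B$ on the strip of width $b$, the decay of its Fourier coefficients gives
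$$\operatorname{dist}(g,\mathcal P_N)\le CBe^{-3bN/4}. \tag{6}$$

**Lemma 1.** *Under (2), $\Pi$ is well defined, $\|\Pi\|\le C\ell^d$, and*
$$\|\Pi g-\Pi_\infty g\|\le C\ell^{2d}N^{-\varepsilon}\big(\|g\|+N^{-1}\|\nabla\tilde g\|\big).$$

**Proof.** Let $K(z,z')$ be the kernel of $\Pi_\infty$ with respect to the normalized Chebyshev measure, and put $Ag=\sum_ka_kK(\cdot,z_k)g(z_k)$. On $[-\pi,\pi]$, both $|D|$ and $|D'|/N$ are at most $C\min(N,1/|t|)$. This majorant has integral $O(\ell)$ and changes by a bounded factor under shifts of size $1/N$. Comparing the sum with the integral cell by cell gives $\|A\|\le C\ell^d$ and
$$\|Ag-\Pi_\infty g\|\le C\ell^dh\big(N\|g\|+\|\nabla\tilde g\|\big).$$
By (2) and (5), the restriction $A_N$ of $A$ to $\mathcal P_N$ is within $1/2$ of the identity. The normal equations say $A\Pi=A$. Therefore $\Pi=A_N^{-1}A$ and
$$\Pi g-\Pi_\infty g=A_N^{-1}(A-\Pi_\infty)(g-\Pi_\infty g),$$
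which proves the claims. □

In particular, $\|\Pi g-g\|_{C^3}\le e^{-cN}$, uniformly over any bounded family of holomorphic functions on a fixed complex neighborhood of $\mathcal Z$.

### B. Stability of Policy Evaluation

We first recall a form of the two-constants theorem [23], with its proof.

**Lemma 2.** *Let $H$ be a function on $\mathbb T^q$ that is holomorphic and bounded by $B$ on the strip of width $b$. Suppose $|H|\le\eta$ on a closed set $E\subset\mathbb T^q$ of normalized measure $|E|>0$. Then*
$$\|H\|\le C\eta^\alpha,\qquad\alpha=\frac{c}{1+\log(1/|E|)}\le1,$$
*where $c$ and $C$ depend only on $q,b,B$.*

**Proof.** We may assume $0<\eta<B$. Let $|H|$ attain its real maximum at $\tau_0$. By polar coordinates, there is a unit vector $v$ for which $E_1=\{w\in[0,\pi\sqrt q]:\tau_0+wv\in E\}$ has length at least $c|E|$.

Let $U(w)$ be the average, over poles in $E_1$, of the Green function of $\{|\operatorname{Im}w|<b\}$. Then $U(0)\ge c$ and $0\le U\le U_0\triangleq C(1+\log(1/|E|))$. The function
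$$\log\frac{|H(\tau_0+wv)|}{B}+\frac{U(w)}{U_0}\log\frac B\eta$$
is bounded above and subharmonic off $E_1$. It is nonpositive on $E_1$ and on the boundary of the strip. Hence it is nonpositive at $w=0$, which is the assertion. □

Now let $\Gamma:\mathbb R^d\to\mathbb R^d$ be $2\pi$-periodic and even in each variable, and bounded and holomorphic on a strip. Fix an integer $\nu$. For $t=(t_1,\dots,t_\nu)\in(\mathbb R^d)^\nu$, define a path with jumps by
$$y_1=\varphi+t_1,\qquad y_{i+1}=\Gamma(y_i)+t_{i+1},\qquad\Phi(\varphi,t)=\Gamma(y_\nu). \tag{7}$$
The components of $t_i$ and $y_i$ are written $t_{ij}$ and $y_{ij}$. The next lemma is the central estimate.

**Lemma 3.** *Let $\tau=(t_{ij})_{(i,j)\in\mathcal J}$ consist of $q>d$ of the jump variables. Freeze $\varphi$ and the other variables at real values. For $\sigma\in\{\pm1\}^q$, a fixed smooth function $a$ on $\mathbb T^q$, and $p\in\mathcal P_N$,*
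$$\Big|\int_{\mathbb T^q}e^{\mathrm iN\sigma\cdot\tau}a(\tau)\,\tilde p(\Phi(\tau))\,d\tau\Big|\le C\exp\big(-c\,\ell^{1/(d+1)}\big)\|p\|. \tag{8}$$
*The constants do not depend on the frozen values. They depend on $\Gamma$ only through its strip and its bound.*

**Proof.** Let $\|p\|=1$ and $\eta=N^{-1/4}$. Define the resonant set
$$E=\{\tau:\ |\sigma-\Phi'(\tau)^T\xi|\le\eta\text{ for some }\xi\in[-1,1]^d\}.$$

1) *Only $E$ contributes.* Take a Schwartz function $w$ on $\mathbb R^q$ with integral one whose Fourier transform is supported in the unit ball. Put $\delta=N^{-3/4}$. The integral in (8) is unchanged if $\tau$ is replaced by $\tau+\delta v$ and the result is averaged against $w(v)\,dv$.

Next replace $a(\tau+\delta v)$ by $a(\tau)$, and $\Phi(\tau+\delta v)$ by $\Phi(\tau)+\delta\Phi'(\tau)v$. By (5), the error is $O(\delta+N\delta^2)=O(N^{-1/2})$. The inner integral becomes
$$\int w(v)\,e^{\mathrm iN\delta\sigma\cdot v}\,\tilde p\big(\Phi(\tau)+\delta\Phi'(\tau)v\big)\,dv,$$
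which is bounded. The factor multiplying $w$ is a finite sum of exponentials with frequencies $N\delta(\sigma-\Phi'(\tau)^T\xi)$, where $\xi\in[-1,1]^d$. Since $N\delta\eta=1$, the inner integral vanishes for $\tau\notin E$. Thus the left side of (8) is at most $C(N^{-1/2}+|E|)$.

2) *Analytic continuation.* Suppose $|E|>0$. For a subset $I\subset\{1,\dots,d\}$, let $d\Phi_I=\bigwedge_{j\in I}d\Phi_j$, regarded as a differential form in $\tau$. Let $A_s$ be the largest value of $\|d\Phi_I\|$ over subsets with $s$ elements. Thus $A_0=1$, and we set $A_{d+1}=0$.

Put $\omega=\sigma\cdot d\tau$. At points of $E$ we have $\omega=\sum_j\xi_j\,d\Phi_j+O(\eta)$. Hence $|\omega\wedge d\Phi_I|\le C(A_{s+1}+\eta)$ on $E$ when $I$ has $s$ elements. The coefficients of this form are periodic, and are bounded and holomorphic on a fixed strip. Lemma 2 gives
$$\|\omega\wedge d\Phi_I\|\le C(A_{s+1}+\eta)^\alpha. \tag{9}$$

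3) *Reflection.* For $(i,j)\in\mathcal J$, let $\iota$ replace $t_{ij}$ by $t_{ij}-2y_{ij}$ and fix the other variables. This map has bounded derivative. It changes the sign of $y_{ij}$ and preserves all other components of $y_1,\dots,y_i$. Since $\Gamma$ is even, it also preserves $y_{i+1},\dots,y_\nu$ and $\Phi$. Consequently
$$\omega\wedge d\Phi_I-\iota^*(\omega\wedge d\Phi_I)=2\sigma_{ij}\,dy_{ij}\wedge d\Phi_I.$$
So (9) holds with any $dy_{ij}$, $(i,j)\in\mathcal J$, in place of $\omega$.

The Jacobian of $(y_{ij})_{(i,j)\in\mathcal J}$ with respect to $\tau$ is triangular, with unit diagonal and bounded entries. These $q$ differentials therefore form a basis, with bounded change of basis in both directions. Expand $d\Phi_I$ in it. Each monomial omits some $dy_{ij}$ because $s\le d<q$, so its coefficient appears in $dy_{ij}\wedge d\Phi_I$. It follows that
$$A_s\le C(A_{s+1}+\eta)^\alpha,\qquad s=0,\dots,d.$$
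Descending from $A_{d+1}=0$ gives $1=A_0\le C\eta^{\alpha^{d+1}}$, and hence $\alpha^{d+1}\ell\le C$. By the definition of $\alpha$, $|E|\le C\exp(-c\,\ell^{1/(d+1)})$. This proves (8). □

The right side of (8) decays faster than every power of $\log N$. It therefore absorbs the norms of any fixed number of projections.

**Theorem 1.** *Let $u$ be admissible, and define $Pp=\Pi(p\circ G_u)$ on $\mathcal P_N$. There are $\lambda<1$ and $N_0$ such that, for all $N\ge N_0$ and all data satisfying (2),*
$$\operatorname{osc}(P^jp)\le N^2\lambda^j\operatorname{osc}p,\qquad j\ge0. \tag{10}$$
*The same $\lambda$ and $N_0$ serve for a uniformly admissible family.*

**Proof.** Write $G=G_u$ and $\Gamma(\varphi)=\arccos G(\cos\varphi)$. Because $G(\mathcal Z)$ is a compact subset of $\operatorname{int}\mathcal Z$, the map $\Gamma$ satisfies the hypotheses of Lemma 3. All choices below depend only on $F$, $\varepsilon$ and the constants in Definition 1.

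1) *Paths with few long jumps contract.* We have $\|G'(0)^j\|\le C\rho^j$, and all orbits approach zero uniformly. Hence $\|(G^j)'\|\to0$, and $\|(\Gamma^\kappa)'\|\le1/4$ for some integer $\kappa$. Then $\Gamma^\kappa$ is a $1/2$-contraction of a thin strip into itself. So there are $b_0>0$ and $C_1\ge1$ such that all $\Gamma^j$ are holomorphic on the strip of width $b_0$, with
$$|\operatorname{Im}\Gamma^j(\varphi)|\le C_1|\operatorname{Im}\varphi|. \tag{11}$$

Choose $r\in(0,1)$ so that any $\kappa$ consecutive steps of (7) have Jacobian of norm at most $1/2$ when their jump variables are at most $r$ in absolute value. Call $t$ *good* if at most $d$ of its components exceed $r$ in absolute value. Split a good path into blocks of length $\kappa$. At most $d$ full blocks fail to contract, so $\|\partial_\varphi\Phi\|\le C2^{-\nu/\kappa}$ with $C$ independent of $\nu$.

Fix $\nu$ so that this bound is at most $1/(4dC_1)$. Then there is $b\in(0,b_0]$ such that, for every good $t$, the map $\Phi(\cdot,t)$ is holomorphic on the strip of width $C_1b$, with
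$$|\operatorname{Im}\Phi(\varphi,t)|\le\frac{|\operatorname{Im}\varphi|}{2dC_1}. \tag{12}$$

2) *Paths with many long jumps cancel.* Let $\|p\|=1$ and $P_\infty p=\Pi_\infty(p\circ G)$. By (4),
$$\widetilde{P_\infty^\nu p}(\varphi)=\int_{[-\pi,\pi]^{\nu d}}\prod_{i,j}D(t_{ij})\,\tilde p(\Phi(\varphi,t))\,dt. \tag{13}$$
Take a smooth even cutoff $\chi$ that is supported in $[-r,r]$ and equals one near zero. Then
$$D=\chi D+(1-\chi)D,\qquad(1-\chi)D=e^{\mathrm iNt}a_+(t)+e^{-\mathrm iNt}a_-(t),$$
where $a_\pm$ are smooth, periodic and independent of $N$. Expand the product in (13) accordingly.

By Lemma 3, a term with more than $d$ factors $(1-\chi)D$ is at most $C\ell^{\nu d}\exp(-c\,\ell^{1/(d+1)})$, which tends to zero. The sum of the other terms is even in each component of $\varphi$, so it equals $\tilde g$ for a function $g$ on $\mathcal Z$. Only good $t$ contribute to $g$. Lemma 1 and (5) give $\|P^\nu-P_\infty^\nu\|\le\ell^CN^{-\varepsilon}$. Hence $\|P^\nu p-g\|\to0$, uniformly in $p$.

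3) *Later projections hardly affect $g$.* By (5), (11) and (12), $|\tilde g\circ\Gamma^j|\le\ell^Ce^{bN/2}$ on the strip of width $b$, for every $j$. Thus (6) gives $\operatorname{dist}(g\circ G^j,\mathcal P_N)\le e^{-cN}$. In particular,
$$P^\nu p=\Pi g+p_1,\qquad p_1\in\mathcal P_N,\quad\|p_1\|\le1/4. \tag{14}$$
The numbers $\delta_j=\|P^j\Pi g-g\circ G^j\|$ satisfy $\delta_0\le e^{-cN}$ and $\delta_{j+1}\le C\ell^d(\delta_j+e^{-cN})$. They remain exponentially small in $N$ for $j\le\ell^2$. Also $\|\nabla\tilde g\|\le\ell^CN$, and $\Gamma^j([0,\pi]^d)$ has diameter at most $C\rho^j$. Therefore
$$\operatorname{osc}(P^j\Pi g)\le\ell^CN\rho^j,\qquad j\le\ell^2. \tag{15}$$

4) *Conclusion.* Since $P$ fixes constants, it acts on polynomials modulo constants, normed by $\operatorname{osc}$. Let $B_j$ be the norm of $P^j$ there. Every class of norm two has a representative with $\|p\|=1$, so (14) and (15) imply
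$$B_{j+\nu}\le\ell^CN\rho^j+B_j/4,\qquad j\le\ell^2.$$
Moreover $B_j\le\ell^C$ for $j\le\nu$. With $\lambda_0=\max(\rho,2^{-1/\nu})$, induction gives $B_j\le N^2\lambda_0^j$ for $j\le\ell^2$. Put $\lambda=\sqrt{\lambda_0}$ and $J=\lfloor\ell^2\rfloor$. Then $B_J\le\lambda^J$ for large $N$, and (10) follows from $B_{i+j}\le B_iB_j$. □

For the operator $P_up=\Pi_0(p\circ G_u)$ on $\mathcal P_N^0$, Theorem 1 gives
$$\|P_u^j\|\le2N^2\lambda^j. \tag{16}$$
Its spectral radius is thus at most $\lambda$ at every large degree. Solvability and accuracy of Step 2 follow.

**Theorem 2.** *Let $u$ be admissible, and let $\hat u:\mathcal X\to\mathcal U$ satisfy $\delta\triangleq\|\hat u-u\|\le N^{-6}$. For large $N$, equation (3) has a unique solution $Q$, and*
$$\|Q-Q_u\|\le N^3(\delta+e^{-cN}).$$
*This holds uniformly over a uniformly admissible family.*

**Proof.** By part 1) of the preceding proof, $\Gamma^j$ converges geometrically to $\arccos0$ on a strip. Hence $\tilde Q_u=\sum_j\tilde R\circ\Gamma^j$ is bounded and holomorphic on a strip, and $\|\Pi_0Q_u-Q_u\|\le e^{-cN}$.

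By (16), $\|(I-P_u)^{-1}\|\le CN^2$. By (5), $\|P_{\hat u}-P_u\|\le C\ell^dN^2\delta$. So $I-P_{\hat u}$ also has an inverse of norm at most $CN^2$. The residual of $\Pi_0Q_u$ in (3) is
$$\Pi_0\big(Q_u\circ G_u-(\Pi_0Q_u)\circ G_{\hat u}\big),$$
whose norm is at most $C\ell^d(\delta+e^{-cN})$. The estimate follows. □

### C. Convergence Analysis

From now on $Q^*$ is assumed regular. Then $R\le Q^*\le R/(1-\vartheta)$ for some $\vartheta\in(0,1)$. Hence
$$Q^*\circ G_{u^*}=Q^*-R\le\vartheta Q^*, \tag{17}$$
and $u^*$ is admissible.

Every regular $Q$ satisfies
$$Q(x,\mu)-Q(x,u_Q(x))\ge c|\mu-u_Q(x)|^2. \tag{18}$$
Regularity and (18) persist, with a common constant, under analytic perturbations that are small in $C^2$. If $\hat u$ is any greedy policy of a $C^1$ function $Q'$, then (18) implies
$$\|\hat u-u_Q\|\le C\|\nabla(Q'-Q)\|. \tag{19}$$

We first identify the limit of the algorithms. The passage from linear stability and high accuracy to nonlinear convergence follows an idea of Strang [24].

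**Theorem 3.** *For all large $N$ and all data satisfying (2), the map $\hat T=\Pi_0T$ has an attracting fixed point $\hat Q\in\mathcal P_N^0$ with $\|\hat Q-Q^*\|_{C^3}\le e^{-cN}$. The controller $\bar u(x)=u_{\hat Q}(x)-u_{\hat Q}(0)$ is exponentially stabilizing on $\mathcal X$, and its cost satisfies*
$$V^*(x)\le V_{\bar u}(x)\le(1+e^{-cN})V^*(x),\qquad x\in\mathcal X. \tag{20}$$

**Proof.** On $\mathcal P_N^0$, define $\|p\|_*=\sup_j\lambda^{-j}\|P_{u^*}^jp\|$. By (16),
$$\|p\|\le\|p\|_*\le2N^2\|p\|,\qquad\|P_{u^*}\|_*\le\lambda.$$
Let $\mathcal B=\{Q\in\mathcal P_N^0:\|Q-\Pi_0Q^*\|_*\le N^{-8}\}$. By (5), the elements of $\mathcal B$ are within $O(N^{-2})$ of $Q^*$ in $C^3$, so they are regular. The envelope theorem gives $\hat T'(Q)=P_{u_Q}$. By (5) and (19), for $Q_1,Q_2\in\mathcal B$,
$$\|\hat T'(Q_1)-\hat T'(Q_2)\|\le N^5\|Q_1-Q_2\|,\qquad\|\hat T'(\Pi_0Q^*)-P_{u^*}\|\le e^{-cN}. \tag{21}$$
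Thus $\|\hat T'\|_*\le\lambda+3/N\le(1+\lambda)/2$ on $\mathcal B$.

Since $T$ is nonexpansive and fixes $Q^*$, the map $\hat T$ moves the center of $\mathcal B$ by at most $e^{-cN}$. It is therefore a contraction of $\mathcal B$ into itself, and its fixed point is exponentially close to the center. The $C^3$ bound follows from (5).

The implicit function theorem gives $\|u_{\hat Q}-u^*\|_{C^1}\le e^{-cN}$. So $\bar u$ takes values in $\mathcal U$, and $|\bar u(x)-u^*(x)|\le e^{-cN}|x|$. Because $u^*(x)$ is an interior minimizer,
$$Q^*(x,\bar u(x))-V^*(x)\le e^{-cN}R(x,\bar u(x)).$$
Equivalently, each closed-loop step lowers $V^*$ by at least $(1-e^{-cN})R(x,\bar u(x))$. As $V^*$ is comparable to $|x|^2$, this proves exponential stability, and summation gives (20). □

It remains to show that the algorithms reach $\mathcal B$. We compare them with their exact versions. In both, $u^{(i)}$ is greedy for $Q^{(i-1)}$. Exact policy iteration has $Q^{(i)}=Q_{u^{(i)}}$, with $u^{(0)}$ admissible. Exact value iteration has $Q^{(i)}=T^i0$.

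**Lemma 4.** *For either exact iteration, suppose the nonzero iterates $Q^{(i)}$ are regular. Then $\|Q^{(i)}-Q^*\|\le C\vartheta^i$. These iterates are uniformly bounded and holomorphic on one complex neighborhood of $\mathcal Z$, and they satisfy (18) with one constant. For policy iteration, the policies are uniformly admissible.*

**Proof.** 1) *The rate.* For value iteration we use the argument of [17]. If $(1-\vartheta^i)Q^*\le Q^{(i)}\le Q^*$, then
$$Q^*\ge Q^{(i+1)}\ge R+(1-\vartheta^i)(Q^*-R)\ge(1-\vartheta^{i+1})Q^*.$$
For policy iteration,
$$R+Q^{(i)}\circ G_{u^{(i+1)}}=TQ^{(i)}\le Q^{(i)}. \tag{22}$$
Iterating (22) gives $Q^{(i+1)}\le TQ^{(i)}$. Since $R\le Q^{(i)}\le Q^{(0)}\le CR$, inequality (22) also gives exponential stability with common constants. By (17),
$$Q^*\le Q^{(i)}\le T^iQ^{(0)}\le Q^*+Q^{(0)}\circ G_{u^*}^i\le(1+C\vartheta^i)Q^*.$$

Put $i'=i$ for policy iteration and $i'=i-1$ for value iteration. In both cases $Q^{(i)}=R+V^{(i)}\circ F$, where, for $i\ge2$,
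$$V^{(i)}(x)=R(x,u^{(i)}(x))+V^{(i')}(F(x,u^{(i)}(x))). \tag{23}$$
The preceding bounds imply $|V^{(i)}-V^*|\le C\vartheta^iV^*$.

2) *Near the origin.* Let $V_2(x)=x^T\Sigma x$ be the quadratic part of $V^*$. Let $K=(u^*)'(0)$ and $(A,B)=F'(0)$. The quadratic part of $Q^*$ is
$$V_2(x)+(\mu-Kx)^TH(\mu-Kx),\qquad H>0.$$
By (17), $A+BK$ has norm $\rho_0<1$ for the Hermitian norm $|\cdot|_\Sigma$ defined by $\Sigma$. Fix $\rho_1\in(\rho_0,1)$.

For small $\eta$ and $r$, suppose $V^{(i-1)}$ is holomorphic on $\{|x|_\Sigma<r\}$, with
$$|V^{(i-1)}(x)-V_2(x)|\le\eta|x|_\Sigma^2. \tag{24}$$
On this ball, $|\mu-Kx|\le c|x|$ implies $|F(x,\mu)|_\Sigma\le\rho_1|x|_\Sigma$. For such $\mu$, Cauchy's estimates show that $\nabla_\mu Q^{(i-1)}-2H(\mu-Kx)$ has size $O(\eta+r)|x|$ and $\mu$-derivative $O(\eta+r)$. The contraction principle gives a holomorphic critical point $\mu=Kx+O(\eta+r)|x|$. It agrees with $u^{(i)}$ near zero, and hence extends it.

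Substitution in (23) gives
$$(V^{(i)}-V_2)(x)=(V^{(i')}-V_2)(F(x,u^{(i)}(x)))+O(\eta^2+r)|x|_\Sigma^2,$$
where the last term is holomorphic on the ball. When $i'=i$, this equation is solved by summing along the orbit. In either case, (24) holds for $V^{(i)}$ provided $C(\eta^2+r)\le(1-\rho_1^2)\eta$.

Fix a small $\eta$. By part 1), some iterate has quadratic part within $\eta/2$ of $V_2$, in the sense of (24). Taking $r$ small then starts the induction.

3) *Away from the origin.* Let $\mathcal E$ be the set of $x\in\mathcal X$ near which the $V^{(i)}$, for all large $i$, are uniformly bounded and holomorphic on a common neighborhood. By part 2), $\mathcal E$ contains a neighborhood of zero.

Suppose $F(x,u^*(x))\in\mathcal E$. By Vitali's theorem, $Q^{(i)}\to Q^*$ on a complex neighborhood of $(x,u^*(x))$. For large $i$, the implicit function theorem gives holomorphic critical points on a common neighborhood of $x$. On $\mathcal X$ these are the greedy policies, since the minimizer of $Q^*$ is unique. Then (23) shows that $x\in\mathcal E$.

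Every optimal trajectory tends to zero, so $\mathcal E=\mathcal X$. Compactness gives a common complex neighborhood for the late iterates and policies, and their convergence with all derivatives. Each of the finitely many early iterates is analytic and regular. The remaining assertions follow. □

**Theorem 4.** *Suppose $Q^*$ and the iterates of exact policy iteration from $u^{(0)}=\hat u^{(0)}$ are regular. For all large $N$ and all data satisfying (2), every matrix inverted in Algorithm 1 is nonsingular, and $\hat Q^{(i)}$ converges to the function $\hat Q$ of Theorem 3. The convergence is quadratic after at most $C\log N$ iterations.*

**Proof.** Let $\delta_i=\|\hat u^{(i)}-u^{(i)}\|$, so that $\delta_0=0$. As long as $\delta_i\le N^{-6}$, Theorem 2 and Lemma 4 show that Step 2 is well defined. Together with (5) and (19), they give
$$\|\hat Q^{(i)}-Q^{(i)}\|\le N^3(\delta_i+e^{-cN}),\qquad\delta_{i+1}\le N^6(\delta_i+e^{-cN}).$$
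Choose a constant $C_2$ so that $i_1=\lceil C_2\ell\rceil$ satisfies $\|Q^{(i_1)}-Q^*\|\le N^{-11}$. Up to step $i_1$, the errors are at most $e^{C\ell^2-cN}$. Hence $\hat Q^{(i_1)}\in\mathcal B$.

On $\mathcal B$, a step $Q\mapsto Q^+$ of the algorithm solves $Q^+=\hat TQ+\hat T'(Q)(Q^+-Q)$. This is Newton's method, as in [25]. The operator $I-\hat T'(Q)$ has an inverse of $*$-norm at most $2/(1-\lambda)$, so (21) gives
$$\|Q^+-\hat Q\|_*\le CN^7\|Q-\hat Q\|_*^2\le CN^{-1}\|Q-\hat Q\|_*.$$
The iterates therefore stay in $\mathcal B$ and converge quadratically. □

## IV. Value Iteration Based Q-learning

With the same basis and weights, the VIQL implementation of [15] is as follows. We start it from zero, so no stabilizing policy has to be supplied.

---
**Algorithm 2.** Implementation of VIQL

- *Step 1:* Set $\theta^{(0)}=0$, $\hat Q^{(0)}=0$ and $i=1$.
- *Step 2:* (**Policy improvement**) Choose $\hat u^{(i)}(x)\in\arg\min_{\mu\in\mathcal U}\hat Q^{(i-1)}(x,\mu)$.
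- *Step 3:* (**Policy evaluation**) Set $\hat Q^{(i)}=\sum_j\theta_j^{(i)}\psi_j$, where
$$\theta^{(i)}=[\mathbf W^T\mathbf Z]^{-1}\mathbf W^T(\mathbf R+\mathbf Z_{\hat u^{(i)}}\theta^{(i-1)}).$$
- *Step 4:* Increase $i$ by one and return to Step 2. □

---

**Theorem 5.** *Suppose $Q^*$ and the finite-horizon Q-functions $T^i0$, $i\ge1$, are regular. There are $N_0$, $C$, $c$ and $\lambda_1<1$ such that, for all $N\ge N_0$ and all data satisfying (2), Algorithm 2 obeys*
$$\|\hat Q^{(i)}-\hat Q\|\le C\lambda_1^i,\qquad\|\hat Q^{(i)}-Q^*\|\le C\lambda_1^i+e^{-cN},\qquad i\ge0,$$
*where $\hat Q$ is the function of Theorem 3.*

**Proof.** The algorithm is $\hat Q^{(i)}=\hat T\hat Q^{(i-1)}$. By Lemmas 1 and 4,
$$\|\hat Q^{(i)}-Q^{(i)}\|\le C\ell^d\|\hat Q^{(i-1)}-Q^{(i-1)}\|+e^{-cN}.$$
Choose $i_1=\lceil C_2\ell\rceil$ as in the proof of Theorem 4. Up to step $i_1$, these errors are exponentially small in $N$, while $\vartheta^{i_1}$ is only polynomially small. Hence $\|\hat Q^{(i)}-\hat Q\|\le C\vartheta^i$ for $i\le i_1$, and $\hat Q^{(i_1)}\in\mathcal B$.

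For $i\ge i_1$, the contraction on $\mathcal B$ gives
$$\|\hat Q^{(i)}-\hat Q\|\le2N^{-8}\big((1+\lambda)/2\big)^{i-i_1}.$$
Take $\lambda_1=\max\{\vartheta,(1+\lambda)/2,e^{-8/(C_2+1)}\}$. The second estimate then follows from Theorem 3. □

**Remark 2.** On a Chebyshev grid, accuracy $\delta$ is reached with $O(\log^{(1+\varepsilon)d}(1/\delta))$ samples and $O(\log(1/\delta))$ iterations. A first-order bound such as that of [7] calls for a number of points polynomial in $1/\delta$. □

**Remark 3.** Regularity is the sampled counterpart of assuming a classical solution of the Hamilton-Jacobi-Bellman equation. It involves neither the basis nor the data, and it allows arbitrary transient growth.

For example, the hypothesis of Theorem 5 holds whenever $u=0$ is admissible and $W(u)=w|u|^2$ with $w$ large. Indeed, an input sequence that is no worse than zero has $\sum_j|\mu_j|^2=O(1/w)$. On a fixed small ball of square-summable sequences, the state cost is analytic with bounded first and second derivatives, uniformly in the horizon. For large $w$, the total cost is strongly convex there. The optimal costs are therefore analytic and uniformly bounded in $C^2$, and each Q-function is strongly convex in $\mu$ with a minimizer near zero. □

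## V. A Smooth System with Unstable Policy Evaluation

Analytic continuation was used in Lemma 3 to exclude resonance. The following example shows that smoothness cannot replace it.

**Theorem 6.** *There is a $C^\infty$ system with $n=m=1$ and $F(\mathcal Z)\subset\operatorname{int}\mathcal X$, together with an admissible policy $u$, such that $P_u$ has spectral radius at least $2$ for infinitely many $N$ and all data satisfying (2).*

**Proof.** Fix a large integer $K$, and put $\beta=\pi/(4K)$ and $I=[4\beta,K\beta]$. Choose a smooth function $\zeta$ supported in $I$, with $0\le\zeta\le\beta$. On each interval $[j\beta,(j+1)\beta]\subset I$, require $\zeta(t)=t-j\beta$ outside a set of length $\beta/\log K$. Take $\Delta t=1$ and
$$\dot x=\log(1/\beta)\Big(-x+\frac{\zeta(\arcsin u)}{1-\beta}\Big),\qquad u(x)=\sin((1-\beta)x).$$
Then $F(x,\mu)=\beta x+\zeta(\arcsin\mu)$ takes values in $J=[-2\beta,2\beta]$. On $J$ the closed loop is $x\mapsto\beta x$, so the policy is admissible.

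Let $N$ be a large multiple of $8K$, so that $N\beta\in2\pi\mathbb Z$. For $p\in\mathcal P_N$, put
$$v(x)=p(x,u(x)),\qquad\gamma=\frac2\beta\int_0^\beta e^{-\mathrm iNt}v(t)\,dt,$$
and let $\|v\|_J$ be the maximum of $|v|$ on $J$. Define $v^+$ and $\gamma^+$ in the same way from $Pp$, with $P$ as in Theorem 1. We show that $P$ preserves the conditions
$$\|v\|_J\le2|\gamma|,\qquad\|p\|\le\ell^3|\gamma|, \tag{25}$$
and that $|\gamma^+|\ge2|\gamma|$ under them.

We have $(p\circ G_u)(x,\sin t)=v(\beta x+\zeta(t))$ for $|t|\le\pi/2$. By Lemma 1 and (25), replacing $\Pi$ by $\Pi_\infty$ causes an error $o(|\gamma|)$. In the angle variable of $x$, this function is bounded by $e^{C\beta N}\|p\|$ on the strip of width one, with an absolute constant $C$. By (6), the truncation in $x$ may also be omitted, with an error $o(|\gamma|)$.

It remains to truncate in $\mu$. Subtract the term $v(\beta x)$, which is reproduced exactly, so that the integrand is supported in $t\in I$. For $x\in J$, the reflected part of the kernel (4) is bounded on $I$. Also $D(t)=\sin(Nt)/(\pi t)+O(1)$, and the integrals of $D$ over subintervals of $[-\pi,\pi]$ are bounded. Hence
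$$v^+(x)=\int_I\frac{\sin\big(N(t-(1-\beta)x)\big)}{\pi(t-(1-\beta)x)}\,v(\beta x+\zeta(t))\,dt+O(|\gamma|).$$
Here and below, the implied constants are independent of $K$ once $N$ is large.

On $[j\beta,(j+1)\beta]$, replace the denominator by $\pi j\beta$ and $\zeta(t)$ by $t-j\beta$. The total error is $O(|\gamma|)$. Substitute $s=t-j\beta+\beta x$, and move the interval of integration back to $[0,\beta]$. This costs $O(\beta\log K)|\gamma|$. Summing over $j$ gives
$$v^+(x)=\frac{\log K}{\pi\beta}\int_0^\beta\sin(N(s-x))\,v(s)\,ds+O(|\gamma|)=\frac{\log K}{2\pi}\operatorname{Re}\big(\mathrm i\gamma e^{\mathrm iNx}\big)+O(|\gamma|).$$
Consequently
$$|\gamma^+|\ge\Big(\frac{\log K}{2\pi}-C\Big)|\gamma|,\qquad\|v^+\|_J\le\Big(\frac{\log K}{2\pi}+C\Big)|\gamma|.$$
Moreover $\|Pp\|\le C\ell^2\|v\|_J$. For large $K$, this proves $|\gamma^+|\ge2|\gamma|$ and the preservation of (25).

Finally, let $\mathsf T_j$ denote the Chebyshev polynomials, and take
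$$p=\Pi\big[\mathsf T_N(\mu)\cos(N\beta x)+\mathsf T_{N-1}(\mu)\sin(N\beta x)\big].$$
The fit is exponentially accurate by (6). Thus $\|p\|\le3$ and $v(x)=\cos Nx+O(\beta)$ on $J$, so (25) holds with $|\gamma|\ge1/2$. Constants do not contribute to $\gamma$, and hence $|\gamma|\le\operatorname{osc}p$ for every $p$. Therefore $\operatorname{osc}(P^jp)\ge2^{j-1}$ for all $j$, which proves the claim. □

## VI. Conclusions

This paper has established the convergence of PIQL and VIQL in their weighted-residual form, with a polynomial basis, a fixed batch of off-policy data and no discount. For analytic systems, policy evaluation is stable at all large degrees. When the exact Q-functions are regular, both algorithms reach the same stabilizing controller, whose excess cost is exponentially small in the degree. The stability theorem fails for $C^\infty$ systems.

The threshold $N_0$ depends on the system and on $\Delta t$, and the proof does not give a practical value for it. Total-degree bases, equal weights on uniformly distributed data, and nonsmooth optimal Q-functions are not covered.
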